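# Spatiotemporal Tubes for Fleets among Moving Obstacles: Matching Approximation and Hardness Bounds for the Tube Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies temporal reach-avoid-stay tasks for $K$ labelled agents in a workspace of fixed dimension $d\ge2$, with arbitrary time-dependent obstacles known in advance through samples. Suppose that disjoint tubes of half-width $\rho$ and speed $V$ solve the task by the deadline $t_c$, and put $H=Vt_c/\rho$. For fixed $\varepsilon>0$, we give a deterministic algorithm, polynomial in $H$ and nearly linear in $K$, that constructs smooth spatiotemporal tubes of speed $(1+\varepsilon)V$ for the same deadline. Their width is smaller by a factor $O((\log H/\log\log H)^{1/d})$, independently of $K$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm polynomial in $K$ and $H$ achieves a factor of smaller order, even with unlimited speed.

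We also give two randomized variants. For static obstacles, constant losses in width and speed suffice. Fixed normalized limits on acceleration and higher derivatives can be met within $1+\varepsilon$, with exponent $1/(d-1)$ in place of $1/d$. A closed-form, model-free controller keeps unknown fully actuated pure-feedback systems with positive definite gains inside the tubes.

## 1 Introduction

Fleets of robots and drones must meet deadlines while avoiding moving obstacles and one another, often without a reliable model. This is a temporal reach-avoid-stay (T-RAS) task whose dimension grows with the number of agents. Methods that grid the joint state space, such as symbolic control and Hamilton–Jacobi reachability, have a cost exponential in that dimension.

Funnel-based control [2] needs neither a grid nor a model. Das, Basu and Jagtap [1] use it to reduce a T-RAS task to finding a spatiotemporal tube (STT), a moving box that leads to the target through the free space. They fit the tube to a net of samples of the unsafe set by a nonconvex program, and leave time complexity and input constraints open. A multi-agent version appears in [3]. The feedback is cheap in any dimension, but a net of a fleet's joint unsafe set is exponentially large. Whether tubes escape the curse of dimensionality therefore depends on how wide a tube can be found efficiently.

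Exact multi-robot planning is PSPACE-hard [4]. Polynomial-time guarantees are known without obstacles [5], for static obstacles under separation assumptions [6, 7], and for static obstacles with a constant number of slightly shrunken robots [8]. The last three results concern path length, not deadlines. Recent planners handle moving obstacles or dynamical limits in large experiments [9, 10]. We know of no earlier polynomial-time guarantee for arbitrarily many labelled agents with moving obstacles and a hard deadline.

In this paper, we determine the best such guarantee on the tube width up to a constant factor, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorems 3.1 and 4.1). The workspace dimension is fixed, and running time is polynomial in the normalized horizon $H$. The algorithm rounds a time-expanded flow [11, 12], which leaves a few agents in each cell. The main geometric step separates any $c$ agents per cell by the packing distance, of order $c^{-1/d}$, with derivative bounds independent of $c$. The lower bound uses moving obstacles to force crowding, following the hardness theory of directed routing [16].

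## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $[i;j]$ for an integer interval, $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $B(y,r)$ for the closed cube $\{x:|x-y|\le r\}$. Put

$$\Lambda(H)=\frac{\ln(H+16)}{\ln\ln(H+16)}.$$

This function is increasing, and $\Lambda(H^{O(1)})=O(\Lambda(H))$. The dimension $d\ge2$ and a rational $\varepsilon\in(0,1/2]$ are fixed. Constants may depend on them, but never on $K$, $H$ or the obstacles. Appendix A states the main external results used.

### 2.2 System Definition

As in [1], consider

$$\dot x_k=f_k(x_1,\dots,x_k)+g_k(x_1,\dots,x_k)\,x_{k+1}+w_k,\qquad k\in[1;N],\tag{1}$$

with $x_k\in\mathbb R^n$, input $u=x_{N+1}$ and output $y=x_1$. Here $n=Kd$, and $y=(y^1,\dots,y^K)$ lists the agents' positions. Their dynamics may be coupled.

**Assumption 1.** The unknown maps $f_k,g_k$ are locally Lipschitz, the disturbances $w_k$ are measurable and bounded, and $(g_k+g_k^\top)/2\succeq\underline gI$ for some $\underline g>0$.

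### 2.3 Problem Formulation

We are given a deadline $t_c$, a speed $V$ and a length $\rho$, with $H=Vt_c/\rho\ge2$. Agent $a$ has an initial set $\mathbf S^a=B(s^a,\rho)$, a closed target box $\mathbf T^a$, and an arbitrary unsafe set $\mathbf U^a(t)\subseteq\mathbb R^d$ that includes the exterior of the workspace.

**Definition 2.1 (STT).** An STT consists of closed axis-parallel boxes $\Gamma^a(t)\subset\mathbb R^d$ with positive widths and continuously differentiable boundaries. It must satisfy $\Gamma^a(0)\subseteq\mathbf S^a$, $\Gamma^a(t_c)\subseteq\mathbf T^a$, and

$$\Gamma^a(t)\cap\mathbf U^a(t)=\Gamma^a(t)\cap\Gamma^{a'}(t)=\emptyset\qquad(a\ne a',\ t\in[0,t_c]).$$

This is the definition of [1] for the box $\prod_a\Gamma^a(t)$, where an output is unsafe if some $y^a\in\mathbf U^a(t)$ or two positions coincide.

**Definition 2.2 (Plan).** A plan is a family of continuous curves $p^a:[0,t_c]\to\mathbb R^d$ with $p^a(0)=s^a$. It has

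- *speed* $V'$ if all curves are $V'$-Lipschitz;
- *clearance* $\rho'$ if $B(p^a(t),\rho')$ never meets $\mathbf U^a(t)$ and $B(p^a(t_c),\rho')\subseteq\mathbf T^a$;
- *radius* $r$ if the cubes $B(p^a(t),r)$ are pairwise disjoint at all times.

The task is *feasible* if some plan has speed $V$, clearance $\rho$ and radius $\rho$.

A $C^1$ plan with $r\le\rho'\le\rho$ gives the STT $\Gamma^a(t)=B(p^a(t),r)$. Agents with bodies are handled by subtracting their half-width from $r$, provided it is smaller than $r$.

**Assumption 2.** Put $\delta=\varepsilon\rho/8$. For each agent we are given samples $(\hat t,\hat y)$ with $\hat t\in[0,t_c]$ and $\hat y\in\mathbf U^a(\hat t)$. Every $(t,y)$ with $y\in\mathbf U^a(t)$ and $|y-s^a|\le Vt_c+\rho$ has a sample satisfying $V|t-\hat t|\le\delta$ and $|y-\hat y|\le\delta$.

One sample from each space-time grid cell that meets the unsafe set suffices. The total number of samples can thus be taken to be $N_t=O(KH^{d+1})$. All data are rational, and *polynomial time* means polynomial in $H$ and the length of the data.

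**Problem 2.3.** Determine the largest radius that a polynomial-time algorithm can guarantee for every feasible task, and keep the output of (1) inside the resulting STT.

## 3 Sampling-based Spatiotemporal Tubes Construction

**Theorem 3.1.** Under Assumption 2, a deterministic polynomial-time algorithm either correctly reports that the task is not feasible, or returns a $C^\infty$ plan with speed $(1+\varepsilon)V$, clearance $(1-\varepsilon)\rho$ and radius

$$r\ge\frac{\rho}{C\,\Lambda(H)^{1/d}}.$$

The plan satisfies $|(p^a)^{(k)}|\le C_kV^k\rho^{1-k}$ for all $k\ge1$. The algorithm uses $(K\log 2K+N_t)H^{O(1)}$ arithmetic operations.

Every algorithm in this section first checks the necessary condition $|s^a-s^{a'}|>2\rho$ for $a\ne a'$, by sorting the starting points into grid cells.

### 3.1 From Samples to Routes

Let $L,m$ be positive integers, put $\tau=t_c/L$ and $h=V\tau/m$, and suppose $V\tau\le\delta$. *Cell* $z\in\mathbb Z^d$ is the set $hz+[0,h)^d$. A *node* $(j,z)$ is *free* for an agent if none of its samples satisfies

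$$V|\hat t-j\tau|\le2\delta\quad\text{and}\quad|\hat y-hz|\le\rho-3\delta.$$

A *route* for agent $a$ is a sequence of cells $z_0,\dots,z_L$ such that $s^a$ lies in cell $z_0$, every $(j,z_j)$ is free, $|z_{j+1}-z_j|\le m$, and $B(hz_L,\rho-\delta)\subseteq\mathbf T^a$. The *load* of a family of cell sequences is the largest number of agents at one node.

**Lemma 3.2.**

(a) If the plan $q$ witnesses feasibility, the cells containing $q^a(j\tau)$ form routes of load $1$.

(b) Along any route for $a$, we have $|y-hz_j|>\rho-4\delta$ whenever $|t-j\tau|\le\tau$ and $y\in\mathbf U^a(t)$. Hence a curve with $|p^a(t)-hz_j|\le2\delta$ on each interval $[j\tau,(j+1)\tau]$ has clearance $\rho-6\delta$.

*Proof.* (a) A sample with $V|\hat t-j\tau|\le2\delta$ satisfies

$$|\hat y-hz_j|\ge|\hat y-q^a(\hat t)|-2\delta-h>\rho-3\delta.$$

The step bound holds because $q^a/h$ changes by at most the integer $m$ per step. The target and load conditions follow from $h\le\delta$.

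(b) If $|y-s^a|>Vt_c+\rho$, use $|hz_j-s^a|\le Vt_c+h$. Otherwise, apply freeness to the sample supplied by Assumption 2. For the target, note that $|p^a(t_c)-hz_L|\le3\delta$. ∎

**Lemma 3.3.** For fixed $m$, one can deterministically find routes of load $O(\Lambda(L))$, or certify that none of load $1$ exist, in $(K\log2K+N_t)L^{O(1)}$ operations. This remains true under additional, efficiently checkable constraints on a bounded number of consecutive cells of each route.

*Proof.* Partition $\mathbb Z^d$ into cubes of side $2mL+1$, and group the agents by the cube containing their initial cell. Each group has at most $(2mL+1)^d$ agents and can visit at most $M=(L+1)(4mL+1)^d$ nodes. Each node can be visited by at most $2^d$ groups, so we may treat the groups separately.

An agent's routes are the source-to-sink paths of a layered graph of size $L^{O(1)}$. With additional constraints, its vertices record the last few cells. Solve the linear program asking for a unit flow for each agent, with total flow at most $1$ through each node. If it is infeasible, no routes of load $1$ exist.

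Otherwise, decompose each flow into a distribution on polynomially many routes and round as in [12]. For independent choices, let $X_v$ be the load at node $v$, and let $\pi_{a,v}$ be the probability that $a$ visits $v$. With $\lambda=\lceil\ln(M+16)\rceil$,

$$\mathbb E\sum_v\lambda^{X_v}=\sum_v\prod_a\bigl(1+(\lambda-1)\pi_{a,v}\bigr)\le Me^{\lambda}.$$

The product formula also computes conditional expectations, so we can fix the routes one at a time without increasing this quantity. At the end, $X_v\le(\ln M+\lambda)/\ln\lambda=O(\Lambda(L))$ for every $v$. ∎

### 3.2 From Routes to Smooth Tubes

Put $\alpha=\varepsilon/3$. Fix a smooth nondecreasing function $\theta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, with $\theta'\le1+\alpha$. In a *move* of duration $\sigma$, all agents travel simultaneously along curves $x+\theta(t/\sigma)(x'-x)$. Concatenations of moves are smooth.

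The first lemma rearranges the agents within a cell. It uses the standard factorization of grid permutations [13] and side lanes, as in [14]. The timing is chosen to control all derivatives.

**Lemma 3.4.** Let $R$ be a power of two. Any two injective placements of a set of agents in $[0;R-1]^d$ are joined by $O(\log R)$ efficiently computable moves of total duration at most $1$. The agents stay in $[0,R-\frac12]^d$, at mutual distance at least $\frac12$. Their $k$th derivatives are bounded by $A_kR$, where

$$A_k=(12d)^k\sup|\theta^{(k)}|\,\max_{l\ge0}2^{-l}(l+1)^{2k}.$$

*Proof.* Fill the grid with dummy agents. Form a bipartite multigraph with one edge per agent, joining its initial first $d-1$ coordinates to its final ones. This graph is $R$-regular, so König's theorem gives a proper edge colouring by $[0;R-1]$.

Change each agent's last coordinate to its colour, then correct the first $d-1$ coordinates within each slice, and finally correct the last coordinate. By induction, this takes $2d-1$ passes. Each pass permutes agents within the lines parallel to one axis.

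Within a pass, proceed through levels $l=0,\dots,\log_2R-1$. At level $l$, each line is divided into segments of $R2^{-l}$ sites, and every agent is in the segment containing its destination. Make three moves:

1. Agents bound for the upper half of their segment shift by $\frac12$ along a fixed second axis.
2. These agents move to the sites of the upper half, and the others to the sites of the lower half. Each group keeps its order.
3. The shifted agents return to the line.

In moves 1 and 3, agents are displaced from distinct lattice sites by at most $\frac12$ in a common direction, so they stay $\frac12$ apart. In move 2, different lanes are at least $\frac12$ apart. Within a lane, each gap is a convex combination of its initial and final values, both at least $1$.

Give each move at level $l$ the duration $1/(12d(l+1)^2)$. The total is at most $3(2d-1)(\pi^2/6)/(12d)<1$. Displacements at level $l$ are at most $R2^{-l}$, which gives the derivative bound. ∎

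The second lemma lets agents with different velocities pass between each other without braking. Interleaving of two streams is familiar from air traffic [15].

**Lemma 3.5.** Let $\nu$ be the least power of two with $\nu\ge(2m+1)^d$. There are offsets $o_v\in[0;\nu-1]^d$, indexed by $v\in[-m;m]^d$, such that

$$|\nu\xi+o_v-o_{v'}+t(v-v')|\ge\frac1{4m}\qquad(v\ne v',\ \xi\in\mathbb Z^d,\ t\in\mathbb R).$$

*Proof.* For each pair, choose a primitive integer vector $\ell\perp v-v'$ with at most two nonzero entries, each of size at most $2m$. This is possible because $d\ge2$.

Choose the offsets in turn so that $\ell\cdot(o_v-o_{v'})\not\equiv0\pmod\nu$ for each pair. Since $\ell$ is primitive, each earlier offset excludes a fraction $1/\nu$ of the candidates. There are fewer than $\nu$ earlier offsets, so a candidate remains. The scalar product of $\ell$ with the displayed vector is then a nonzero integer, which gives the bound. ∎

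**Lemma 3.6.** Fix $m=\lceil A_1/\alpha\rceil$, and let $h,\tau>0$ be arbitrary. Suppose cell sequences $(z^a_j)$ have steps at most $m$ and load at most $c$, and start in the cells of points $s^a$ that are at least $3h$ apart. One can efficiently construct smooth curves starting at $s^a$ such that:

1. $p^a(j\tau)$ lies in cell $z_j^a$, and $|p^a(t)-hz_j^a|\le(m+1)h$ on $[j\tau,(j+1)\tau]$;
2. mutual distances are at least $h/(8m\nu c^{1/d})$;
3. the speed is at most $(1+\varepsilon)mh/\tau$, and the $k$th derivatives are at most $C_kh/\tau^k$.

*Proof.* Take a power of two $P\in[c^{1/d},2c^{1/d})$ and put $R=\nu P$. In units of $h/R$, cell $z$ contains the sites $Rz+[0;R-1]^d$.

At step $j$, give the agents in each cell distinct labels $\xi^a\in[0;P-1]^d$. Put $v^a=z^a_{j+1}-z^a_j$, and assign agent $a$ the departure site

$$Rz_j^a+\nu\xi^a+o_{v^a}.$$

These sites are distinct and lie in the correct cells.

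During the first $\alpha\tau$ time units of the step, bring the agents to these sites. For $j=0$, use one straight move; the agents stay in their own cells, at least one cell width apart. For $j\ge1$, they start at distinct sites, and we apply Lemma 3.4 in each cell. Agents in different cells also stay $\frac12$ apart, because they remain in the sets $Rz+[0,R-\frac12]^d$.

During the remaining time, translate every agent by $Rv^a$ in one move. If $v^a=v^{a'}$, the relative position of $a$ and $a'$ is a constant nonzero integer vector. Otherwise Lemma 3.5 keeps them $1/(4m)$ apart. The agents therefore arrive at distinct sites of their next cells. This proves 1 and 2.

In the original units, the speeds in the two phases are at most $A_1h/(\alpha\tau)\le mh/\tau$ and $\frac{1+\alpha}{1-\alpha}mh/\tau\le(1+\varepsilon)mh/\tau$. The $k$th derivatives are at most $A_kh/(\alpha\tau)^k$ and $mh\sup|\theta^{(k)}|/((1-\alpha)\tau)^k$. ∎

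*Proof of Theorem 3.1.* Take $m$ as in Lemma 3.6 and $L=\lceil8H/\varepsilon\rceil$. Then $\delta/2\le V\tau\le\delta$, so $h=\Theta(\rho)$ and $\tau=\Theta(\rho/V)$. By Lemmas 3.2(a) and 3.3, we either certify infeasibility or obtain routes of load $O(\Lambda(H))$. Apply Lemma 3.6. Since $(m+1)h\le2\delta$, Lemma 3.2(b) gives the clearance. Apart from sorting agents by cell, smoothing costs $H^{O(1)}$ operations per agent. ∎

The resulting boundaries have the linear template of [1], with shifted and rescaled copies of $\theta$ as basis functions.

### 3.3 Slowly Changing Obstacles

If a constant factor in speed is allowed, the loss depends only on how much the obstacles change. The proof follows the route-then-schedule method of [20].

**Theorem 3.7.** Let Assumption 2 hold. Suppose $[0,t_c]$ is divided into a given number $J\le H$ of equal epochs, and that $\mathbf U^a(t)\subseteq\mathbf U^a(t')+B(0,\delta)$ whenever $t,t'$ are interior to one epoch. In expected polynomial time, one can either certify infeasibility or find a smooth plan with speed $CV$, clearance $(1-\varepsilon)\rho$ and radius $\rho/(C\Lambda(J)^{1/d})$. In particular, static obstacles ($J=1$) cost only constant factors.

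*Proof.* Keep $m$ as above, and take $D=\lceil8H/(\varepsilon J)\rceil$ and $L=JD=\Theta(H)$. Solve the flow program of Lemma 3.3 for the whole fleet. If it is feasible, decompose the flows into routes.

Introduce a row for each node $(j,z)$ with $D\mid j$, on which a route has weight $1$ if it visits that node. Introduce also a row for each epoch $i$ and cell $z$, on which a route has weight

$$D^{-1}\#\{j\in[iD;(i+1)D-1]:z_j=z\}.$$

Fractional row loads are at most $1$, and each route has total weight $2J+1$. Fact A.1 gives routes whose row loads are at most an integer $c=O(\Lambda(J))$.

Fix an epoch, and divide the agents into $c$ groups as follows. For each group and cell use three rows, recording presence at the start, presence at the end, and the fraction of time just defined. Uniform fractional assignment has row loads at most $1$, and each option has total weight $3$. Fact A.1 gives groups with all row loads $O(1)$.

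Erase loops from the route segments. Within a group we obtain simple paths of length at most $D$ in the cell graph, which has bounded degree. Each edge lies on $O(D)$ paths, and $O(1)$ paths start or end in each cell. Fact A.2 schedules them in $O(D)$ steps, with $O(1)$ agents per cell.

Run all groups simultaneously, pad each epoch to a common length $C'D$, and concatenate. The load is $O(c)$. Apply Lemma 3.6 with time step $\tau/C'$.

At a time $t$ interior to epoch $i$, each curve is within $2\delta$ of $hz_j$ for some $j\in[iD;(i+1)D]$ on its original route. Choose $t'$ interior to the epoch with $|t'-j\tau|\le\tau$. Lemma 3.2(b) and the hypothesis place every point of $\mathbf U^a(t)$ farther than $\rho-7\delta$ from the curve. At epoch boundaries the curve is in its original cell, so safety there and the target condition also hold. ∎

### 3.4 Limits on Higher Derivatives

Fix $N\ge2$ and positive rationals $\beta_1=1,\beta_2,\dots,\beta_N$, and put $V_k=\beta_kV^k\rho^{1-k}$. A plan *obeys* $(V_k)$ if each curve, extended by $s^a$ to negative times, has a Lipschitz $(N-1)$th derivative and satisfies $|(p^a)^{(k)}|\le V_k$ almost everywhere for $k\in[1;N]$. In this subsection, constants may also depend on $N$ and the $\beta_k$. The discretization is in the spirit of [22].

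**Theorem 3.8.** Under Assumption 2, in expected polynomial time one can either certify that no plan with clearance and radius $\rho$ obeys $(V_k)$, or find a $C^N$ spline plan that obeys $((1+\varepsilon)V_k)$, with clearance $(1-\varepsilon)\rho$ and radius $\rho/(C\Lambda(H)^{1/(d-1)})$.

*Proof.* **Step (i): routes.** Take $L=\lceil8(N+2)H/\varepsilon\rceil$, so $(N+2)V\tau\le\delta$. Since $V_k\tau^k=\Theta(\rho)$, a constant $m$ ensures $2^kh\le\varepsilon V_k\tau^k/2$ for all $k\in[1;N]$. With $\Delta$ the backward difference and $z_j=z_0$ for $j<0$, require routes to satisfy

$$h|\Delta^kz_j|\le(1+\varepsilon/2)V_k\tau^k.$$

The routes of a plan $q$ obeying $(V_k)$ qualify, because $|\Delta^kq^a(j\tau)|\le V_k\tau^k$. Lemma 3.3 gives either the certificate or routes of load $c=O(\Lambda(H))$.

**Step (ii): splines.** Let $R\ge7$ be an integer and put $r=h/R$. Set $b_j^a=s^a$ for $j\le0$. For $j\in[1;L]$, draw $b^a_j$ independently and uniformly from $hz_j^a+r[0;R-1]^d$. Let $\psi_i$ be the cardinal B-spline supported on $[0,i]$, and define

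$$p^a(t)=\sum_{j\le L}b_j^a\,\psi_{N+2}(t/\tau-j).$$

Then $p^a=s^a$ for $t\le\tau$, and for $t\le t_c$,

$$(p^a)^{(k)}(t)=\tau^{-k}\sum_{j\le L}\Delta^kb_j^a\,\psi_{N+2-k}(t/\tau-j).$$

The shifts of each $\psi_i$ form a nonnegative partition of unity, and $|\Delta^kb^a_j|\le(1+\varepsilon)V_k\tau^k$. This gives the derivative limits. On $[j\tau,(j+1)\tau]$, the curve is a convex combination of $b^a_{j-N-1},\dots,b^a_j$. It is thus within $\delta$ of $hz_j^a$, and Lemma 3.2(b) gives the clearance.

**Step (iii): separation.** For each pair of agents and each $t\in(r/V)\mathbb Z\cap[0,t_c]$, call the event $|p^a(t)-p^{a'}(t)|\le7r$ bad. Speeds are at most $2V$. If no bad event occurs, all distances therefore exceed $3r$ at all times, and the plan has radius $r$.

No bad event is possible for $t\le(N+2)\tau$, when the agents are within $2\delta$ of their starts. At later times, some random control point of $a$ has weight at least $1/(N+2)$. Conditional on all others, a bad event confines this point to a cube of side $14(N+2)r$. Its probability is thus $O(R^{-d})$.

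A bad event in step $j$ is possible only if $h|z^a_j-z^{a'}_j|\le3\delta$, which leaves each agent $O(c)$ partners. Each control point affects $O(R)$ test times, and each event involves $O(1)$ control points. So each possible bad event shares variables with $O(cR)$ others. Fact A.3 applies with $R=O(c^{1/(d-1)})$. ∎

## 4 Optimality of the Tube Width

**Theorem 4.1.** For each $d\ge2$ there is a constant $C_0$ with the following property. Consider tasks with $V=\rho=1$ and integer $H=t_c$ given in unary. All agents have the same free space, a listed union of integer boxes that changes only at integer times. It is NP-hard, under randomized polynomial-time reductions, to distinguish between these cases:

1. the task is feasible;
2. every STT, of any speed, has some half-width at most $C_0\Lambda(H)^{-1/d}$ at some time.

Consequently, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the radii in Theorems 3.1 and 3.7 are optimal up to constant factors.

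Random congestion gadgets and labels that prevent changes of route come from [16]; increments in convex position appear in [24]. We give a complete construction because we need a layered instance of polynomial size.

Start with a label cover instance of large size $n_0$ from Fact A.4, with sides $\mathcal A,\mathcal B$, alphabet $\Sigma$ and projections $\pi_e$. Put

$$c=\lceil\ln n_0/\ln\ln n_0\rceil,\qquad p_0=\tfrac12(3c)^{-c}=n_0^{-O(1)}.$$

The value of the instance is $1$ in the *yes case* and at most $c^{-2}$ in the *no case*.

Let $X=[1;c]\times\mathcal A\times\Sigma$. Draw a random *room* $\mathcal R\subseteq X\times\Sigma$ as follows. Choose $b\in\mathcal B$ as the endpoint of a random edge. Conditionally on $b$, choose independent random edges $e_i=(a_i,b)$ for $i\in[1;c]$. Independently choose a uniform map $\chi:\Sigma\to[1;c]$ and uniform permutations $\mu_1,\dots,\mu_c$ of $\Sigma$. Set

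$$\mathcal R=\bigl\{\bigl((i,a_i,\mu_i(\sigma)),\sigma\bigr):\ i\in[1;c],\ \sigma\in\Sigma,\ \chi(\pi_{e_i}(\sigma))=i\bigr\}.$$

Each $x\in X$ occurs in at most one pair of $\mathcal R$. The *occupancy* of $\mathcal R$ under $F:X\to\Sigma$ is the number of $x$ with $(x,F(x))\in\mathcal R$.

**Lemma 4.2.** In the yes case, some $F$ gives every room occupancy at most $1$. In the no case, every $F$ gives occupancy at least $c$ with probability at least $p_0$.

*Proof.* Given a satisfying labelling $f$, take $F(i,a,\cdot)=f(a)$. Only the pair with $i=\chi(f(b))$ and $\sigma=f(a_i)$ is occupied.

In the no case, condition on $b$, the edges and $\chi$. Let $Y_i$ count the occupied pairs with first index $i$. These variables are conditionally independent. The mean $y_i$ of $Y_i$ is the fraction of $k\in\Sigma$ with $\chi(\pi_{e_i}(F(i,a_i,k)))=i$.

For distinct $\sigma,\sigma'$, consider the events $F(i,a_i,\mu_i(\sigma))=\sigma$ and $F(i,a_i,\mu_i(\sigma'))=\sigma'$. Their joint probability is $|\Sigma|/(|\Sigma|-1)\le2$ times the product of their probabilities. Hence $\mathbb EY_i^2\le y_i+2y_i^2\le3y_i$, and Cauchy–Schwarz gives $\Pr(Y_i\ge1)\ge y_i/3$.

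Take independent uniform $k_i\in\Sigma$ and put $\omega_i=\pi_{e_i}(F(i,a_i,k_i))$. Removing the conditioning, the probability of occupancy at least $c$ is at least

$$3^{-c}\,\mathbb E\prod_iy_i=3^{-c}\Pr\bigl(\chi(\omega_i)=i\text{ for all }i\bigr)=(3c)^{-c}\Pr(\omega_1,\dots,\omega_c\text{ are distinct}).$$

For $i\ne i'$, label each $a\in\mathcal A$ by $F(i,a,k_i)$. Independently label each $b\in\mathcal B$ by a sample of $\omega_{i'}$ conditional on $b$. The expected value of this labelling is $\Pr(\omega_i=\omega_{i'})$, which is therefore at most $c^{-2}$. By a union bound, the $\omega_i$ are distinct with probability at least $\frac12$. ∎

*Proof of Theorem 4.1.* **Step (i): agents and lanes.** Identify $X$ with $[1;M]$, and put

$$Z=\lceil(M|\Sigma|+2)/p_0\rceil,\qquad G=\bigl(\mathbb Z/(ZM^2+1)\mathbb Z\bigr)^2,\qquad v_x=(x,x^2).$$

The agents are the pairs $(x,\eta)\in X\times G$. Agent $(x,\eta)$ owns the *lanes* $(x,\eta,\sigma)$ for $\sigma\in\Sigma$.

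Define partitions $\mathcal P_0,\dots,\mathcal P_{Z+1}$ of the lanes. The first and last group the lanes by owner. For each $j\in[1;Z]$ and $z\in G$, draw an independent room $\mathcal R_{j,z}$. The sets

$$\{(x,z-jv_x,\sigma):(x,\sigma)\in\mathcal R_{j,z}\},\qquad z\in G,$$

are disjoint. The nonempty ones are classes of $\mathcal P_j$, and all other lanes are singletons.

In the yes case, the lanes $(x,\eta,F(x))$ from Lemma 4.2 lie in distinct classes of every partition.

In the no case, fix one lane per agent, that is, a map $F:X\times G\to\Sigma$. Apply Lemma 4.2 to $x\mapsto F(x,z-jv_x)$ for each $(j,z)$. The probability that no class contains $c$ chosen lanes is at most $e^{-p_0Z|G|}$. There are $|\Sigma|^{M|G|}$ maps $F$. Thus, with probability at least $1-e^{-2|G|}$,

$$\text{every choice of one lane per agent puts at least }c\text{ chosen lanes in some class.}\tag{2}$$

**Step (ii): changing lanes is impossible.** Let $\ell_j=(x_j,\eta_j,\sigma_j)$, $j\in[0;Z]$, be lanes such that $\ell_{j-1}$ and $\ell_j$ share a class of $\mathcal P_j$ for $j\ge1$. Suppose $\ell_0$ and $\ell_Z$ both belong to agent $(x,\eta)$. We claim that all these lanes are equal.

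Sharing a class implies $\eta_{j-1}+jv_{x_{j-1}}=\eta_j+jv_{x_j}$. Summing over $j$ gives

$$\sum_{j=0}^{Z-1}v_{x_j}=Zv_x\quad\text{in }G.$$

Both sides have coordinates in $[1;ZM^2]$, so equality holds in $\mathbb Z^2$. It follows that $\sum_{j<Z}(x_j-x)^2=0$. Thus every $x_j$ equals $x$, and then every $\eta_j$ equals $\eta$. A room contains at most one pair with first entry $x$, so $\sigma_j$ is constant too.

**Step (iii): moving obstacles.** Number the lanes, and give lane $\ell$ a marker with home $(4\ell,0,\dots,0)\in\mathbb R^d$. To *gather* a partition, leave the first marker of each class at home and bring the others to it one at a time. A travelling marker moves at unit speed. It rises by $4$ along the second axis, travels along the first axis, and descends by $4$. Markers of different classes always stay at least $4$ apart.

Round $j\in[1;Z]$ gathers $\mathcal P_j$ and then reverses this motion. Round $0$ performs only the reversal for $\mathcal P_0$, and round $Z+1$ only the gathering for $\mathcal P_{Z+1}$. Between rounds, all markers are at home. Let $t_c$ be the total duration.

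At integer times, the free space is the union of the cubes of half-width $1$ around the markers. During $(i,i+1)$, it is the union of the boxes swept by these cubes over $[i,i+1]$. An agent's start $s^a$ is the home of its first lane, and $\mathbf T^a=B(s^a,1)$.

Each swept box lies within distance $3/2$ of its marker's position at time $i+\frac12$. Swept boxes of different classes are therefore disjoint compact sets. It follows that a continuous safe curve stays with one class throughout each round. Between rounds, it lies in the home cube of a unique lane. By Step (ii), a safe curve from $\mathbf S^a$ to $\mathbf T^a$ follows the classes of a single lane owned by $a$.

**Step (iv): the gap.** In the yes case, let each agent follow the marker of its chosen lane. This plan has speed, clearance and radius $1$.

In the no case, assume (2) and apply Step (iii) to the centres of the boxes of any STT. When a crowded class is fully gathered, $c$ of these centres lie in one cube of side $2$. That cube is a connected component of the free space, so it contains all $c$ boxes. They are disjoint, so one has a half-width at most $c^{-1/d}$.

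The instance and $H=t_c$ have size $n_0^{O(1)}$. Hence $\Lambda(H)=O(c)$, which gives case 2. Also $H\to\infty$ with $n_0$, so the threshold in case 2 is eventually below $1-\varepsilon$.

Finally, the unsafe set is a union of relatively open faces of the unit space-time grid. Its points on a sufficiently fine rational grid supply the samples of Assumption 2 in polynomial time. The hypothesis of Theorem 3.7 holds with $J=H$. Replacing the radius in either theorem by $2C_0\rho\Lambda^{-1/d}$ would therefore distinguish the two cases. ∎

## 5 Controller Design

We now keep the output inside the tube around a plan $p=(p^1,\dots,p^K)$ of radius $r$, where $r$ does not exceed the clearance. The controllers are standard, and we include proofs for completeness. The first is the law of [1, 2], with its barrier weight taken coordinate by coordinate so that it is defined on the whole box.

On $(-1,1)^n$, let $\Phi(e)=\frac12\sum_i\ln^2\frac{1+e_i}{1-e_i}$. Put $\zeta_1=p$ and $\gamma_1=r$, and define

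$$e_k=(x_k-\zeta_k)/\gamma_k,\qquad\zeta_{k+1}=-\kappa_k\nabla\Phi(e_k),\qquad u=\zeta_{N+1}.\tag{3}$$

Here $\kappa_k>0$, and for $k\ge2$ the constants $\gamma_k>|x_k(0)-\zeta_k(0)|$ are chosen in turn.

**Theorem 5.1.** Under Assumption 1, let $p$ be $C^1$ and $|y(0)-p(0)|<r$. Then (3) gives bounded state and input, and $|y(t)-p(t)|<r$ on $[0,t_c]$. Thus the T-RAS task is satisfied.

*Proof.* Consider the maximal solution on which all $e_k\in(-1,1)^n$. Suppose $\zeta_1,\dots,\zeta_k$ and $\dot\zeta_k$ are bounded, as is true for $k=1$. Then $x_1,\dots,x_k$ are bounded, and

$$\gamma_k\dot e_k=-\kappa_kg_k\nabla\Phi(e_k)+E_k,\qquad E_k=f_k+\gamma_{k+1}g_ke_{k+1}+w_k-\dot\zeta_k.$$

The term with $e_{k+1}$ is absent for $k=N$. The function $E_k$ is bounded, and

$$\gamma_k\tfrac{d}{dt}\Phi(e_k)\le-\kappa_k\underline g\,\|\nabla\Phi(e_k)\|^2+\|E_k\|\,\|\nabla\Phi(e_k)\|.$$

The right side is negative outside a compact subset of the open cube. Since $\Phi$ has compact sublevel sets, $e_k$ stays in a compact subset. Hence $\zeta_{k+1}$, $\dot e_k$ and $\dot\zeta_{k+1}$ are bounded. By induction, the solution stays in a compact subset of its domain and extends to $t_c$. ∎

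For matched uncertainty, Theorem 3.8 and boundary-layer control [23] give an explicit input bound.

**Theorem 5.2.** Suppose $y_i^{(N)}=f_i(x)+g_i(x)u_i+w_i$ for $i\in[1;n]$, where $x=(y,\dots,y^{(N-1)})$. Let $f_i,g_i$ be locally Lipschitz, with $g_i\ge\underline g>0$ and $|f_i+w_i|\le\bar f$. Let $p$ come from Theorem 3.8, and let the system start at rest at $p(0)$. If $\phi\in(0,r)$ and

$$\underline g\,\bar u\ge\bar f+(1+\varepsilon)V_N+4\cdot3^{N-1}\phi,$$

then the law $u_i=-\bar u\,\mathrm{sat}(\sigma_i/\phi)$, with $\sigma=(\frac d{dt}+1)^{N-1}(y-p)$, ensures $|u|\le\bar u$ and $|y-p|\le\phi$ on $[0,t_c]$.

*Proof.* Put $e=y-p$, which has zero initial data. The filters $1/(s+1)$ and $s/(s+1)$ have $L^\infty$ gains $1$ and $2$. As long as $|\sigma|\le2\phi$, we therefore have $|e^{(k)}|\le2^{k+1}\phi$ for $k<N$, and so $|\dot\sigma-e^{(N)}|\le4\cdot3^{N-1}\phi$. The hypothesis makes $|\sigma_i|$ nonincreasing while it lies in $[\phi,2\phi]$. Thus $|\sigma|\le\phi$, the state is bounded, and $|e|\le\phi$. ∎

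## 6 Case Study

We give two analytical examples.

### 6.1 Drone Fleet

Take $K$ copies of the double-integrator drone of [1], so $d=3$ and $N=2$. Once one drone has an obstacle, the joint unsafe set contains the product of an obstacle point with the other drones' initial cubes. A $\delta$-net of that set needs at least $(8/\varepsilon)^{3(K-1)}$ points.

Theorem 3.1 needs $O(KH^4)$ samples and, for a feasible task, gives half-width $\rho/(C\Lambda(H)^{1/3})$. Suppose also that a witness plan obeys an acceleration limit $V_2$, that the drones start at rest at the points $s^a$, and that disturbances of size $\bar f$ act only on acceleration. Theorems 3.8 and 5.2 then solve the task with any input limit above $(1+\varepsilon)V_2+\bar f$.

### 6.2 Oscillating Corridor

Let one agent's free space be $B(q(t),\rho)$, where the first coordinate of $q$ is a triangle wave of speed $V$ between $\pm2\rho$. At successive turning times, $4\rho/V$ apart, the first coordinate of any safe curve alternates in sign and has magnitude at least $\rho$. Its $k$th difference over $k+1$ such times has magnitude at least $2^k\rho$. Hence $\sup|p^{(k)}|\ge2^{-k}V^k\rho^{1-k}$, and the derivative bounds of Theorem 3.1 have optimal order even for one agent.

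### Discussion and Comparison

| Method | Agents | Obstacles | Polynomial in $K$ | Guarantee |
|---|---|---|---|---|
| Scenario STT [1] | joint output | moving | no | certificate for a computed tube |
| Demaine et al. [5] | labelled | none | yes | makespan |
| Agarwal et al. [6] | labelled | static | yes | length, given revolving areas |
| Farhana et al. [7] | unlabelled | static | yes | length, given separation |
| Agarwal et al. [8] | labelled | static | no | length, for fixed $K$ |
| Theorem 3.1 | labelled | moving | yes | same deadline, speed $(1+\varepsilon)V$, width loss $O(\Lambda^{1/d})$ |

The growing loss affects only the spacing between agents. Obstacle clearance is preserved up to the factor $1-\varepsilon$. The constants are large and have not been optimized, and we make no claim about practical running times.

## 7 Conclusion and Future Work

For fleets in a workspace of fixed dimension $d\ge2$, with obstacles known in advance, STTs can be constructed in time polynomial in the normalized horizon and nearly linear in the fleet size. The loss in width is of order $(\log H/\log\log H)^{1/d}$, and this order is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. When a constant factor in speed is allowed, the growth of this loss is due entirely to the time dependence of the obstacles.

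It remains open whether the exponent $1/(d-1)$ in Theorem 3.8 can be lowered to $1/d$. Obstacles revealed online and underactuated agents are not covered.

## Appendix A. Results Used from the Literature

**Fact A.1** ([18, equation (4)]). Suppose each of finitely many items must select one option from a given list. Each option puts a weight in $[0,1]$ on each row, with total weight at most $D$, where $D\ge3$. Given a fractional selection with all row loads at most $1$, one can find in expected polynomial time a selection with all row loads $O(\Lambda(D))$.

**Fact A.2** ([19]). Suppose packets must follow simple paths of length at most $D$ in a directed graph, with at most $D'$ paths through any edge. One can find in expected polynomial time a schedule of $O(D+D')$ steps. In each step, a packet waits or crosses one edge. Apart from packets at their source or destination, only $O(1)$ packets are queued for any edge.

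**Fact A.3** ([21]). Suppose finitely many efficiently checkable events depend on independent, efficiently samplable variables. Each event has probability at most $p$ and shares variables with at most $D$ others. If $ep(D+1)\le1$, an outcome avoiding all the events can be found in expected polynomial time.

**Fact A.4** ([17, Corollary 1.4]). A label cover instance consists of a distribution on edges $e=(a,b)\in\mathcal A\times\mathcal B$, with parallel edges allowed, and maps $\pi_e:\Sigma\to\Sigma$. Its value is the maximum, over labellings $f$, of $\Pr_e(\pi_e(f(a))=f(b))$. For every fixed $\kappa>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-\kappa}$, for instances of size $n_0$ with $2\le|\Sigma|\le n_0$.

The formulation in [17] permits partial maps. To make them total, replace each label of $a$ on which some incident map is undefined by a duplicate of a label on which all are defined. This preserves value $1$ and does not increase the value. If no such label exists, the value is less than $1$ and the instance is already decided.
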